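# A short proof of exponential concentration in scrambling quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir applies the same unitary at every step of a time series, and the resulting correlations make its output statistics hard to compute. Xiong et al. found that, for a reservoir drawn from a unitary $2t$-design, the output variance is exponentially small in the number of qubits and saturates with the number of steps $t$. We give a short proof of this theorem. Once the maximally mixed state is subtracted, the output is a sum of traceless signals. Only permutations without fixed points contribute to their Haar moments, and at most one of these respects the order of time. A single estimate then yields the mean, the stationary variance and the transient term. The constants do not depend on $t$, and mixed inputs are covered.

## I. Introduction

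Quantum reservoir processing (QRP) feeds a time series into a fixed quantum system and trains only a linear readout of measured expectation values [1]. Its scalability depends on the size of these signals, since exponentially small signals take exponentially many shots to resolve.

Xiong, Holmes, Angrisani, Suzuki, Chotibut and Thanasilp [2] determined this size for scrambling reservoirs. Their main theorem says that the output variance decays exponentially with the number of qubits but levels off in time. Their proof unrolls the protocol with tensor diagrams into a Haar integral over $2t$ copies. It then identifies the dominant permutations separately for the mean, the stationary variance and the transient term. Permutations are compared one at a time, so the implicit constants depend on $t$.

In this work, we center the state before integrating. The identity and the single swap, which dominate the integral in Ref. [2], no longer compete with the other permutations, because every permutation with a fixed point now contributes exactly zero. One leading term is left, the *ladder* that pairs equal times in the two copies. The stationary variance is a geometric series of ladders, and the transient is one more ladder. Thus one lemma replaces the three dominance arguments, and a basis expansion replaces the diagrammatic unrolling. The only external input is the Weingarten formula [3].

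## II. Preliminaries

### A. Framework of QRP

The reservoir has $n_a\ge1$ accessible and $n_h\ge1$ hidden qubits. We write $n=n_a+n_h$, $d_a=2^{n_a}$, $d_h=2^{n_h}$ and $d=d_ad_h$. The inputs $\rho_{a_1},\dots,\rho_{a_t}$ and the initial hidden state $\rho_{h_0}$ are fixed in advance. One unitary $U$ is drawn and used at every step:

$$
\rho_s=U(\rho_{a_s}\otimes\rho_{h_{s-1}})U^\dagger,\qquad \rho_{h_s}=\operatorname{Tr}_a\rho_s. \tag{1}
$$

The output for a Hermitian observable $O$ is $\langle O\rangle_t=\operatorname{Tr}[O\rho_t]$. We denote the traceless part of $O$ by $O_0=O-\operatorname{Tr}[O]\,I/d$ and the Hilbert–Schmidt norm by $\|\cdot\|_2$.

### B. Designs and exponential concentration

An ensemble is a unitary $k$-design if it reproduces the Haar average of $U^{\otimes k}\otimes\bar U^{\otimes k}$. The first two moments of $\langle O\rangle_t$ therefore take their Haar values for any $2t$-design. By Chebyshev's inequality, the output concentrates exponentially whenever its variance is exponentially small in $n$.

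Throughout, $\mathcal O(\cdot)$ and $\lesssim$ hide **absolute** constants, which do not depend on $t$, the dimensions, the states or the observable.

## III. Results

**Theorem 1** (Output variance of a scrambling reservoir). *Let $U$ be drawn from a $2t$-design, and let the inputs and the initial state be pure. For every $t\ge1$,*

$$
\operatorname{Var}_U\langle O\rangle_t=\frac{\operatorname{Tr}[O_0^2]}{d_a^2d_h^3}(1+\beta)+\frac{\operatorname{Tr}[O_0^2]}{d_a^{t+1}d_h^2}(1+\gamma), \tag{2}
$$

*where $|\beta|\lesssim1/(d_ad_h)$ and $|\gamma|\lesssim t^{12}/d_h$. For $t\ge3+2n_h/n_a$ one can take $\gamma=0$. The mean satisfies*

$$
\left|\mathbb E_U\langle O\rangle_t-\frac{\operatorname{Tr}[O]}{d}\right|\lesssim\frac{\|\operatorname{Tr}_aO_0\|_2}{d^2}. \tag{3}
$$

For $t\ge3+2n_h/n_a$, the whole second term of Eq. (2) can be absorbed into $\beta$. Chebyshev's inequality then gives the tail bound of Ref. [2], with the factor $1+\beta$ made explicit:

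$$
\Pr\Big(\big|\langle O\rangle_t-\mathbb E_U\langle O\rangle_t\big|\ge\delta\Big)\le\frac{\operatorname{Tr}[O^2]\,(1+\beta)}{\delta^2d_a^2d_h^3}.
$$

Appendix A states and proves a formal version that allows arbitrary states.

*Relation to the original statement.* Theorem 1 is the formal Theorem 1 of Ref. [2], with the same transient term, the same error $\beta$, and an explicit meaning for "large $t$". The wording differs in three places, and each change is necessary.

1. The variance involves $O_0$ in place of $O$. The two agree for nontrivial Pauli strings, whereas $O=I$ has variance zero.
2. We state the purity assumption, which Ref. [2] uses in its proof. If all states are maximally mixed, the variance is zero.
3. Ref. [2] writes the mean as $(\operatorname{Tr}[O]/d)(1+\mathcal O(1/d))$. Equation (3) gives this when $\operatorname{Tr}_aO_0=0$. It also gives it when $O\ge0$, since then $\|\operatorname{Tr}_aO_0\|_2\le\operatorname{Tr}[O]$. In general the error must be additive, because a Pauli operator on a hidden qubit can have nonzero mean (Appendix A.5).

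*Order of the design.* Ref. [2] asks whether a $2t$-design is necessary. Our proof shows that a design of order $2\lceil9n/n_a\rceil$ gives Eq. (2) for all $t$ (Appendix A.5).

## IV. Discussion

The proof explains the saturation directly. Each pure input injects a traceless signal of squared norm $(1-1/d_a)/d_h$. Each later step reduces that signal's contribution to the variance by a factor $d_a$, and different signals are nearly uncorrelated. The contributions add up to $1/d_h$, which the readout multiplies by $\operatorname{Tr}[O_0^2]/d^2$.

We have not optimized the constants or the power of $t$. The memory and noise theorems of Ref. [2] are outside our scope.

*Related work.* Two ingredients come from Ref. [2]: inserting an operator basis between time steps, and the ladder permutation, which produces the transient term there.

The closest later work is by Wang [4]. It subtracts the maximally mixed state in the same way and also uses tracelessness in a Haar expansion with a reused unitary. Wang obtains a recursion for the state-overlap kernel, whose solution has the same form as the sum over inputs in Eq. (A12). That result concerns one input qubit, a maximally mixed initial state and a fixed history length. It does not give the individual readout variances in Eq. (2) with errors uniform in $t$ and $d_a$.

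Sorting permutations by their failure to commute with a shift goes back at least to work on random matrix product states [5]. The link between traceless matrices and derangements is classical [6], and Ref. [7] develops a general centered Weingarten calculus. Estimate (A2) is a standard form of the approximate orthogonality of permutations [8]. Concentration in reservoirs with symmetries is studied in Ref. [9].

## Appendix A: Scrambling reservoir dynamics

We take $U$ to be Haar distributed. Appendix A.1 recalls the Weingarten formula, A.2 splits the output into traceless chains, A.3 estimates their moments, and A.4 sums them. Appendix A.5 proves the two side remarks of Section III.

### A.1 Preliminaries

Write $\#\pi$ for the number of cycles of a permutation $\pi\in S_m$.

**Lemma 1** (Weingarten formula [3]). *Let $m\le d$, and let $\mathrm{Wg}$ be the convolution inverse of $\pi\mapsto d^{\#\pi}$ on $S_m$. For fixed $d\times d$ matrices $Y_s,Z_s$,*

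$$
\mathbb E\prod_{s=1}^m\operatorname{Tr}[Y_sUZ_sU^\dagger]=\sum_{\sigma,\tau\in S_m}\mathrm{Wg}(\tau\sigma^{-1})\Big(\sum_{\boldsymbol i}\prod_s(Y_s)_{i_{\sigma(s)}i_s}\Big)\Big(\sum_{\boldsymbol j}\prod_s(Z_s)_{j_sj_{\tau(s)}}\Big). \tag{A1}
$$

Each bracket is a product of traces, one per cycle. If all the matrices are traceless, only *derangements* $\sigma,\tau$ (permutations without fixed points) contribute.

For $2m^2\le d$ we have

$$
d^m\,\mathrm{Wg}=\delta_{\rm id}+\eta,\qquad\sum_\pi|\eta(\pi)|\le\frac{2m^2}{d}. \tag{A2}
$$

This follows from the Neumann series for the inverse, since $\sum_{\pi\ne\rm id}d^{\#\pi-m}=\prod_{j<m}(1+j/d)-1\le m^2/d\le1/2$.

We also use the bound $|\operatorname{Tr}[W_1\cdots W_p]|\le\prod_i\|W_i\|_2$, valid for $p\ge2$.

### A.2 Splitting the output into traceless chains

**The observable.** Subtracting a multiple of the identity only shifts the output. Expand $O_0=\sum_PP\otimes A_P$ over Pauli strings $P$ on the accessible qubits. For any such string $Q$, the substitution $U\mapsto(Q\otimes I)U$ preserves the Haar measure and all hidden states. It flips the sign of $\langle P\otimes A_P\rangle_t$ if $Q$ anticommutes with $P$, and leaves it unchanged otherwise.

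Different terms are therefore uncorrelated, and only $P=I$ can have nonzero mean. Likewise, $\operatorname{Tr}[O_0^2]$ is additive over $P$, and only $P=I$ contributes to $\operatorname{Tr}_aO_0$. So it suffices to treat

$$
O=P\otimes A,\qquad\operatorname{Tr}O=0,\qquad\|A\|_2=1, \tag{A3}
$$

for which $\operatorname{Tr}[O^2]/d^2=1/(d_ad_h^2)$.

**The state.** Define the *chain* $F_k(Z)$ as the output of the last $k$ steps of Eq. (1) when the operator $Z$ replaces $\rho_{a_{t-k+1}}\otimes\rho_{h_{t-k}}$. It is linear in $Z$. Write

$$
\rho_{a_s}\otimes\rho_{h_{s-1}}=\frac Id+J_s+M_s,\qquad
J_s=\Big(\rho_{a_s}-\frac I{d_a}\Big)\otimes\frac I{d_h},\qquad
M_s=\rho_{a_s}\otimes\Big(\rho_{h_{s-1}}-\frac I{d_h}\Big).
$$

Conjugation by $U$ fixes $I/d$. Hence $\langle O\rangle_t=F_1(J_t+M_t)$ and $M_{s+1}=\rho_{a_{s+1}}\otimes\operatorname{Tr}_a[U(J_s+M_s)U^\dagger]$. By induction, for every $1\le K\le t$,

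$$
\langle O\rangle_t=S+R,\qquad S=\sum_{k=1}^KF_k(J_{t-k+1}),\qquad R=F_K(M_{t-K+1}). \tag{A4}
$$

The operators $J_s$ and $M_s$ are traceless, and the dynamics preserves the trace. After each step we may therefore expand the hidden operator in an orthonormal basis $\{X\}$ of the $d_h^2-1$ dimensional space of traceless Hermitian matrices. For traceless $Z$ this gives

$$
F_k(Z)=\sum_{X_1,\dots,X_{k-1}}\ \prod_{s=1}^k\operatorname{Tr}[Y_sUZ_sU^\dagger], \tag{A5}
$$

where $Z_1=Z$ and $Y_k=O$, while $Y_s=I\otimes X_s$ and $Z_{s+1}=\rho_{a_{t-k+1+s}}\otimes X_s$ for $s<k$. Every $Y_s$ and $Z_s$ is traceless.

### A.3 Moments of chains

We will only need chains of length at most $K_0=\lceil9n/n_a\rceil$. Any $m\le2K_0$ satisfies $m\le18(1+n_h)$. Hence $m^2\lesssim\sqrt{d_h}$, and $2m^2\le d$ once $d$ exceeds an absolute constant $d_0$.

**Lemma 2** (Chains are nearly orthogonal). *Let $d>d_0$ and $k,k'\le\min(t,K_0)$. Let $Z=\alpha\otimes B$ and $Z'=\alpha'\otimes B'$ be fixed traceless operators with Hermitian factors and $\|\alpha\|_2,\|\alpha'\|_2\le1$. Then*

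$$
|\mathbb EF_k(Z)|\lesssim\frac{k^6\,\|B\|_2}{d_a^{\lceil k/2\rceil}d_h^2}, \tag{A6}
$$

*and, with $m=k+k'$,*

$$
\left|\mathbb E[F_k(Z)F_{k'}(Z')]-\delta_{kk'}\frac{w_k\operatorname{Tr}[ZZ']}{d_ad_h^2}\right|\lesssim\frac{m^6\,\|B\|_2\|B'\|_2}{d_a^{\lceil m/2\rceil}d_h^3},
\qquad w_k=\prod_{s=t-k+2}^t\frac{\operatorname{Tr}[\rho_{a_s}^2]}{d_a}. \tag{A7}
$$

*The exponent $\lceil m/2\rceil$ improves to $\lceil(m+1)/2\rceil$ if $m=2$, or if $B\propto I$ and $\operatorname{Tr}B'=0$.*

*Proof.* Normalize $\|B\|_2=\|B'\|_2=1$. We treat the product of $r=1$ or $r=2$ chains at once, writing $m$ for their total length. Number the factors in Eq. (A5) from $1$ to $m$, chain by chain. Call a position a *link* if it is not last in its chain, so that there are $\ell=m-r$ links.

Apply Lemma 1, and let $T(\sigma,\tau)$ be the product of its two brackets, summed over the $X_s$. From now on, $\sigma$ and $\tau$ range over derangements only.

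Each term factorizes into an accessible part and a hidden part $H(\sigma,\tau)$. In the accessible part, a cycle of $\sigma$ gives the trace of a Pauli string, of modulus at most $d_a$. A cycle of $\tau$ gives at most $1$, since it contains at least two factors of 2-norm at most one. Thus

$$
|T(\sigma,\tau)|\le d_a^{\#\sigma}\,|H(\sigma,\tau)|,\qquad\#\sigma\le\lfloor m/2\rfloor. \tag{A8}
$$

**Step 1: Breaking the time order is costly.** Call a link $s$ *aligned* if $\sigma(s)$ is a link and $\tau(s+1)=\sigma(s)+1$. Let $e$ be the number of unaligned links. We claim that

$$
|H|\lesssim d_h^{\,\ell-e/2}\ \text{ for every }e,\qquad|H|\lesssim m\,d_h^{\,\ell-1}\ \text{ for }e=1. \tag{A9}
$$

At each link, completeness of the basis gives

$$
\sum_XX_{i_{\sigma(s)}i_s}X_{j_{s+1}j_{\tau(s+1)}}=\delta_{i_s,j_{s+1}}\,\delta_{i_{\sigma(s)},j_{\tau(s+1)}}-\frac{\delta_{i_{\sigma(s)},i_s}}{\sqrt{d_h}}\,\frac{\delta_{j_{s+1},j_{\tau(s+1)}}}{\sqrt{d_h}}.
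$$

Expand $H$ accordingly, and consider a term in which the second summand is chosen at $c$ links. Each index occurs in exactly two matrix elements. Taking indices as vertices and matrix elements as edges, we obtain a disjoint union of loops, each of which contributes one trace. There are two kinds of edges:

- *Wires* are the $2(\ell-c)$ deltas that join an $i$ to a $j$.
- *Boxes* join two $i$'s or two $j$'s and carry $A$, $B$, $B'$ or $I/\sqrt{d_h}$, each of unit 2-norm. The two ends of a box are distinct because $\sigma$ and $\tau$ are derangements.

A loop has an even number $u$ of wires. With two or more boxes it contributes at most $1$ in modulus. With one box it has $u\ge2$ and contributes at most $\sqrt{d_h}$. With no box it contributes $d_h$. So every loop contributes at most $d_h^{u/4}$, except for the *short* loops (two wires and no box), which carry an extra factor $\sqrt{d_h}$.

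In a short loop, a wire $(i_{\sigma(s)},j_{\tau(s+1)})$ has the same ends as a wire $(i_{s'},j_{s'+1})$, which forces $s$ to be aligned. There are therefore at most $\ell-e$ short loops, and the term is at most $d_h^{\,\ell-(c+e)/2}$. Summing over the choices at all links gives

$$
|H|\le d_h^{\,\ell-e/2}(1+d_h^{-1/2})^\ell\lesssim d_h^{\,\ell-e/2}.
$$

Now let $e=1$. The terms with $c\ge1$ sum to $\mathcal O(m\,d_h^{\ell-1})$. The term with $c=0$ has $\ell-1$ short loops and one other loop with two wires, which must contain a box. There are $2r$ boxes in total, and a loop without wires uses exactly two of them ($A,A$ or $B,B'$). That other loop thus has an even number of boxes, hence at least two. The term is then at most $d_h^{\ell-1}$, which proves Eq. (A9).

**Step 2: Few permutations nearly respect the time order.** Fix $\pi=\tau\sigma^{-1}$. At an aligned link, $\sigma(s+1)=\pi^{-1}(\sigma(s)+1)$. So $\sigma$ is determined by its unaligned links, its values just after them, and its values at the start of each chain. For given $e$ this leaves at most $\binom me m^{e+2}\le m^{2e+2}/e!$ choices. Since $\exp(m^2/\sqrt{d_h})\lesssim1$, Eq. (A9) yields

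$$
\sum_\sigma|H(\sigma,\pi\sigma)|\lesssim m^2d_h^{\,\ell},\qquad\sum_{\sigma:\,e\ge1}|H(\sigma,\sigma)|\lesssim m^6d_h^{\,\ell-1}. \tag{A10}
$$

Combining Eqs. (A2), (A8) and (A10), the moment equals

$$
d^{-m}\sum_{\sigma:\,e=0}T(\sigma,\sigma)+\mathcal O\!\left(\frac{m^6}{d_a^{\lceil m/2\rceil}d_h^{r+1}}\right)+\mathcal O\!\left(\frac{m^4}{d_a^{\lceil m/2\rceil+1}d_h^{r+1}}\right). \tag{A11}
$$

The first error comes from $\sigma=\tau$ with $e\ge1$, and the second comes from $\eta$.

**Step 3: Only the ladder is left.** If $\sigma=\tau$ and $e=0$, the bijection $\sigma$ preserves the set of links and satisfies $\sigma(s+1)=\sigma(s)+1$ on it. It therefore maps each chain, in order, onto a chain. Having no fixed point, it must exchange two chains of equal length.

The sum in Eq. (A11) is thus empty unless $r=2$ and $k=k'$. In that case its only term is the ladder $s\leftrightarrow s+k$, which contributes

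$$
\frac{\operatorname{Tr}[O^2]\operatorname{Tr}[ZZ']}{d^{2k}}\prod_{s=t-k+2}^td_a(d_h^2-1)\operatorname{Tr}[\rho_{a_s}^2]=\frac{w_k\operatorname{Tr}[ZZ']}{d_ad_h^2}\,(1-d_h^{-2})^{k-1}.
$$

Dropping the last factor costs at most $k\,d_a^{-k}d_h^{-4}$. This proves Eqs. (A6) and (A7).

In the two special cases, dropping that factor costs nothing, so only the first error in Eq. (A11) needs improving. For $m=2$ it is absent, since the ladder is the only derangement. If $B\propto I$ and $\operatorname{Tr}B'=0$, a 2-cycle of $\tau$ through position $1$ gives a factor $\operatorname{Tr}[BX]=0$ or $\operatorname{Tr}[BB']=0$. Nonzero terms with $\sigma=\tau$ then have $\#\sigma\le\lfloor(m-1)/2\rfloor$, as required. $\square$

### A.4 Proof of Theorem 1: Exponential concentration

**Theorem 1** (formal). *Let $U$ be drawn from a $2t$-design, and let the states be arbitrary, with purities $q_s=\operatorname{Tr}[\rho_{a_s}^2]$ and $q_0=\operatorname{Tr}[\rho_{h_0}^2]$. With $w_k$ as in Eq. (A7), put*

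$$
v_t=\sum_{k=1}^tw_k\,\frac{q_{t-k+1}-1/d_a}{d_h}+w_t\,q_1\Big(q_0-\frac1{d_h}\Big). \tag{A12}
$$

*Then, for every $t\ge1$, Eq. (3) holds and*

$$
\operatorname{Var}_U\langle O\rangle_t=\frac{\operatorname{Tr}[O_0^2]}{d^2}\left[v_t+\mathcal O\!\left(\frac1{d\,d_h}+\frac{t^{12}}{d_a^{t-1}d_h}\right)\right]. \tag{A13}
$$

For pure states the geometric series gives $v_t=1/d_h+d_a^{1-t}(1-1/d_h-1/d)$, and Eq. (2) follows. If $t\ge3+2n_h/n_a$, then $t^{12}d_a^{1-t}\lesssim d_a^{(1-t)/2}\le1/d$, so the error $\gamma$ can be absorbed into $\beta$.

*Proof.* For $O$ as in Eq. (A3), it suffices to show

$$
|\mathbb E\langle O\rangle_t|\lesssim\frac1{d_ad_h^2},\qquad
\left|\mathbb E\langle O\rangle_t^2-\frac{v_t}{d_ad_h^2}\right|\lesssim\varepsilon:=\frac1{d_a^2d_h^4}+\frac{t^{12}}{d_a^td_h^3}. \tag{A14}
$$

Indeed, the first bound is Eq. (3) when $P=I$, and it makes the squared mean $\mathcal O(\varepsilon)$ for every $P$. For $d\le d_0$ both bounds are trivial, because $|\langle O\rangle_t|\le1$ and $0\le v_t\le2$. Otherwise, use Eq. (A4) with $K=\min(t,K_0)$.

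**The input terms.** The hidden factor of $J_s$ has 2-norm $d_h^{-1/2}$, and $\operatorname{Tr}[J_s^2]=(q_s-1/d_a)/d_h$. Sum Lemma 2 over $k$ and $k'$. The errors decay geometrically, and the exponent of $d_a$ in the error of Eq. (A7) is always at least two, by the improvement for $m=2$. Hence

$$
|\mathbb ES|\lesssim\frac1{d_ad_h^2},\qquad
\mathbb ES^2=\frac1{d_ad_h^2}\sum_{k=1}^Kw_k\frac{q_{t-k+1}-1/d_a}{d_h}+\mathcal O\!\left(\frac1{d_a^2d_h^4}\right).
$$

**The remainder for $t\le K_0$.** Here $R=F_t(M_1)$, and $M_1$ does not depend on $U$. Lemma 2 gives $|\mathbb ER|\lesssim1/(d_ad_h^2)$ and

$$
\mathbb ER^2=\frac{w_tq_1(q_0-1/d_h)}{d_ad_h^2}+\mathcal O(\varepsilon).
$$

The hidden factor of $J_s$ is proportional to $I$, and that of $M_1$ is traceless. So $\operatorname{Tr}[J_1M_1]=0$, and the improved exponent applies:

$$
|\mathbb E[SR]|\lesssim\sum_{k=1}^t\frac{t^6}{d_a^{(k+t+1)/2}d_h^{7/2}}\lesssim\frac{t^6}{d_a^{1+t/2}d_h^{7/2}}.
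$$

The last expression is the geometric mean of the two terms of $\varepsilon$. This proves Eq. (A14) for $t\le K_0$.

**The remainder for $t>K_0$.** Now $M_{t-K+1}$ depends on $U$, but its hidden factor is always traceless and of 2-norm at most one. Expand that factor in the basis $\{X\}$. The Cauchy–Schwarz inequality gives, for every $U$,

$$
R^2\le G:=\sum_XF_K(\rho_{a_{t-K+1}}\otimes X)^2. \tag{A15}
$$

Lemma 2 applies to each of these $d_h^2-1$ terms. Since $w_K\le d_a^{1-K}$ and $d_a^K\ge d^9$,

$$
\mathbb EG\lesssim K^6d_a^{-K}\lesssim d_a^{-8K/9}\le d^{-8}.
$$

As $\mathbb ES^2\lesssim1$, adding $R$ to $S$ changes each of the first two moments by $\mathcal O(d^{-4})$. The terms of $v_t$ that are missing from $\mathbb ES^2$ sum to $\mathcal O(d_a^{-K})=\mathcal O(d^{-9})$. This proves Eq. (A14) for all $t$. $\square$

### A.5 Two remarks

**A design of order $2K_0$ suffices for Eq. (A13).** Only $t>K_0$ needs an argument. Take any traceless $O$, scaled so that $\operatorname{Tr}[O^2]=d_a$. Equations (A4) and (A15) hold for every $U$, and $\operatorname{Var}S$ and $\mathbb EG$ take their Haar values for any $2K_0$-design. The sign argument of Appendix A.2 shows that $\mathbb EG$ is additive over $P$, so it is still $\mathcal O(d^{-8})$. The standard deviation of the output therefore differs from its Haar value by at most $2\sqrt{\mathbb EG}\lesssim d^{-4}$. The Haar value is $\mathcal O(1)$, so the variances differ by $\mathcal O(\varepsilon)$.

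**The mean of a traceless observable need not vanish.** Take one hidden qubit and $O=I\otimes A$ with $A=(|0\rangle\langle0|-|1\rangle\langle1|)/\sqrt2$. Let all inputs equal one pure state $\rho$, and choose the basis $\{X\}$ to contain $A$. The means for the initial states $|0\rangle$ and $|1\rangle$ differ by $\sqrt2\,\mathbb EF_t(\rho\otimes A)$.

Fix any even $t$ and let $d_a\to\infty$. By Eqs. (A1), (A2) and (A8), the quantity $d^td_a^{-t/2}\,\mathbb EF_t(\rho\otimes A)$ tends to the sum of $H(\sigma,\sigma)$ over all perfect matchings $\sigma$. Each $H(\sigma,\sigma)$ is a sum of products of factors $\operatorname{Tr}[XX']\in\{0,1\}$, and the term with all $X_s=A$ equals one. The limit is therefore positive, so for large $d_a$ at least one of the two means is nonzero.
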